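# A Pooling-based Approach to Node Role Recovery in Random Graphs: Optimal Rates for Equitable Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic roles of a random graph are the classes of the coarsest equitable partition of its expected adjacency matrix. For their role-infused partition model, Scholkemper and Schaub gave an exact recovery guarantee with blocks of size of order $\delta^{-2}\log(1/\delta)$, where $\delta$ is the smallest difference that the Weisfeiler-Leman algorithm encounters. We determine the optimal dependence on this parameter when the final roles are well separated. In their model, size $\Theta(\delta^{-1})$ is necessary and sufficient. For arbitrary edge probabilities and at least three roles of linear size, the answer is $\Theta(\delta^{-3/2})$: the relative differences must exceed the inverse cube root of the number of edges. Both rates are attained in polynomial time and extend to logarithmic degrees. There we also reach the sharp Chernoff-Hellinger threshold without assuming any block structure.

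## 1 Introduction

Nodes in distant parts of a network often serve the same function. Equitable partitions (EPs) formalize such *roles*: nodes of one class have equally many neighbors in every class. Since noise destroys exact equalities, Scholkemper and Schaub [14] define the *stochastic roles* of a random graph through the coarsest EP of its expected adjacency matrix.

Their main recovery result [14, Theorem 4.3] concerns the role-infused partition (RIP) model, which has $c$ communities, $k$ roles and blocks of $n$ nodes. It states that an approximate Weisfeiler-Leman (WL) algorithm finds the roles with probability at least $q$ if

$$
n>-\frac{9\,\mathcal W_{-1}\big((q-1)\delta^2/9k^2\big)}{2\delta^2}\;\asymp\;\frac1{\delta^2}\log\frac{9k^2}{(1-q)\delta^2}. \tag{1}
$$

Here $\mathcal W$ is the Lambert function, and $\delta$ is the smallest difference between connection profiles in any round of WL. The authors point out the poor scaling in $\delta$. It arises because every difference has to be visible at every single node. The theorem also covers only one model, whereas stochastic roles are defined for all edge probabilities.

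We remove both restrictions and prove that the resulting rates are optimal.

**Related Literature.** For stochastic block models (SBMs) with logarithmic degrees, Abbe and Sandon [1] characterize when a prescribed grouping of the blocks can be recovered exactly. They also treat unknown parameters [2]. Optimal error rates for block recovery are studied in [7] and, recently, in [9, 16]. Barbarino et al. [4] analyze role extraction in directed SBMs, where roles are blocks. In all these works the edge probabilities are constant on blocks. Stochastic roles fix only certain row sums, so the expected adjacency matrix can have full rank. Moreover, which nodes belong together can depend on differences far below the noise at a single node. Work on approximate EPs of a given graph [8, 13] does not address this statistical question.

Our proofs use several known ideas. Projecting rows onto an independently computed eigenspace is due to McSherry [11], and leaving out nodes to gain independence appears in [7]. Our covering argument is a spectral form of the link between weak regularity and the similarity distance of Lovász and Szegedy [10]. Cutting at the widest jump in a degree sequence is due to Channarond et al. [5]. Edge splitting and degree profiling come from [1]. For a fixed number of well-separated blocks, the rate $1/\delta$ can also be reached by recovering the blocks and then estimating their densities. To our knowledge, the result for arbitrary edge probabilities and the cube-root law are new.

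**Contribution.**

- We give a polynomial-time algorithm that recovers stochastic roles for arbitrary edge probabilities. With $m$ edges, it needs relative WL differences of order only $m^{-1/3}$.
- For the RIP model, we improve $\delta^{-2}\log(1/\delta)$ in (1) to $\delta^{-1}$.
- We prove matching lower bounds for both rates, valid for all estimators.
- We extend the threshold of [1] from block models to stochastic roles.

## 2 Notation and Preliminaries

**Graphs.** The node set is $V=\{1,\dots,N\}$. The adjacency matrix $A$ is symmetric, and its entries $A_{uv}$, $u\le v$, are independent Bernoulli variables. We write $P=\mathbb E[A]$ and assume $P_{uv}\le\rho\le1$. The scales of the degrees and of the number of edges are

$$d=N\rho,\qquad m=N^2\rho .$$

For a success probability $q\in(0,1)$, put $\ell=\log\frac2{1-q}$ and $L=\ell+\log N$. The letter $C$ denotes sufficiently large absolute constants.

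**Matrices.** $M_v$ is row $v$ of $M$, regarded as a vector. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The indicator vector of $S$ is $\mathbf 1_S$. Note that $\|P\|\le\|P\|_F\le d$.

**Partitions.** $H_F$ is the indicator matrix of a partition $F$. The distance between two partitions is the number of misplaced nodes under the best matching of their classes.

### 2.1 Equitable Partitions

The *profile* of $v$ with respect to $F$ is $(PH_F)_v$. We compare profiles by

$$\operatorname{dist}_F(u,v)=\frac1d\,\|(PH_F)_u-(PH_F)_v\|_1\in[0,1].$$

Refining $F$ cannot decrease this quantity. The partition $F$ is *equitable* if $\operatorname{dist}_F$ vanishes within its classes.

The WL algorithm starts from $\{V\}$ and repeatedly splits classes according to their profiles. It ends in the coarsest EP $R=(R_1,\dots,R_k)$, which every EP refines (see, e.g., [6, 12]). The classes of $R$ are the *stochastic roles*. We assume $k\ge2$.

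### 2.2 Block Models

In an SBM, $P_{uv}$ depends only on the blocks of $u$ and $v$. The blocks form an EP, so each block lies inside a role.

The RIP model has $ck$ blocks of size $n$, one for each community and planted role. Within a community, roles $i$ and $j$ connect with probability $(\Omega_{\rm role})_{ij}$. Different communities connect with probability $p$. As in [14], we assume that the planted roles are the stochastic roles.

The parameter $\delta$ is the smallest Euclidean distance between unequal rows of $PH_F/n$, over all WL iterates $F$. Excluding equal rows only makes the parameter of [14] larger. We write $\delta_{\rm role}$ for the smallest distance between two rows of $\Omega_{\rm role}$. This is the value in the last round, so $\delta\le\delta_{\rm role}$.

## 3 Separation vs. Gap

The parameter $\delta$ combines two difficulties. One is to assign a node to a role once the roles are known. The other is to find out what the roles are.

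**Definition 3.1.** The *separation* and the *gap* of $P$ are

$$
\operatorname{sep}(P)=\min_{R(u)\ne R(v)}\operatorname{dist}_R(u,v),\qquad
\operatorname{gap}(P)=\min_{F}\ \max_{F(u)=F(v)}\operatorname{dist}_F(u,v),
$$

where $F$ ranges over the partitions strictly coarser than $R$.

The gap is positive, because no such $F$ is equitable. Merging the two closest roles shows that $\operatorname{gap}(P)\le\operatorname{sep}(P)$. The gap can be much smaller, for example when roles with very different profiles have nearly equal degrees.

**Lemma 3.2.** *In the RIP model, $\operatorname{gap}(P)\ge\delta/(ck\rho)$.*

All proofs are in the supplementary material.

## 4 Extracting Roles by Pooling

We first group the nodes into *cells*, each of which will lie inside one role. We then run WL on cell averages, which are much less noisy than the counts at single nodes.

> **Algorithm 1: Pooled Weisfeiler-Leman.**
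>
> **Input:** $A$, $k$, $\rho$, $q$ and parameters $\alpha,\Delta,\theta$.
>
> 1. **Cells.** For each pair $u\ne v$, let $A^{uv}$ be $A$ with rows and columns $u,v$ set to zero. Let $\Pi$ project onto its eigenvectors with eigenvalue of modulus above $\theta d$. Let $T$ be the diagonal $0/1$ matrix with $T_{aa}=1$ iff $\Pi_{aa}\le\rho/L$. Link $u$ and $v$ if
> $$\sigma(u,v):=\frac{\|\Pi T(A_u-A_v)\|}{\rho\sqrt N}\le\frac\Delta2 .$$
> The cells are the connected components. If there are $K'$ cells, call those of size at least $\alpha N/K'$ *heavy*.
> 2. **Splitting.** Start with $F=\{V\}$ and repeat the following $k-1$ times. For each cell $S$ and class $Y\in F$, compute $x(S,Y)=\mathbf 1_S^\top A\mathbf 1_Y/(d|S|)$. For all $X,Y\in F$, sort the values $x(S,Y)$ of the heavy cells $S\subseteq X$. Choose the pair $(X,Y)$ with the widest jump between consecutive values. Split all cells of $X$ according to the side of the jump's midpoint on which their value falls.
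> 3. **Clean-up.** Link $u$ and $v$ if $\|(AH_F)_u-(AH_F)_v\|_1\le\Delta d/2$, and return the components.

The algorithm runs in polynomial time and is not given the gap.

### 4.1 Recovering the Roles

**Theorem 4.1.** *Let $P$ have $k$ roles and $\operatorname{gap}(P)\ge\gamma$. In each of the following cases, Algorithm 1 returns exactly $R$ with probability at least $q$.*

*(a) **Arbitrary $P$.** All roles have size at least $\alpha N$, $\operatorname{sep}(P)\ge\Delta$, and*

$$d\ge\frac{CL}{\alpha\Delta^6},\qquad m\gamma^3\ge C_{\alpha,\Delta}\,\ell ,$$

*where $C_{\alpha,\Delta}$ depends only on $\alpha$ and $\Delta$. For $k=2$, one may replace $\gamma^3$ by $\gamma^2$. Here we use $\theta=\Delta^2\sqrt\alpha/12$.*

*(b) **Block models.** $P$ is an SBM with blocks of size at least $\alpha N$, nodes of different roles satisfy $\|P_u-P_v\|\ge\Delta\rho\sqrt N$, and*

$$d\ge\frac{CL}{\alpha\Delta^2},\qquad m\gamma^2\ge\frac{Ck^4}{\alpha}\Big(k+\ell+\log\frac1\alpha\Big).$$

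*Here we use $\theta=\Delta\sqrt\alpha/12$ and stop after Step 2.*

*(c) **No size or separation assumption.** $d\gamma^2\ge Ck^4(k+L)$. Here we run only Step 2, with every node as a heavy cell.*

The cube has a simple explanation. A cell of $s$ nodes has noise of order $(sd)^{-1/2}$, so cells with fewer than $1/(\gamma^2d)$ nodes may be misplaced. This shifts the next round's values by up to $1/(\gamma^2m)$, which must stay below $\gamma$. In (b) there are no small cells, and for $k=2$ there is no next round.

The main difficulty is that the cells and their averages are computed from the same edges. We show that the random cells are unions of a bounded number of *deterministic* sets, which controls the selection bias.

**Corollary 4.2.** *In the RIP model, Algorithm 1 finds the roles with probability at least $q$ if*

$$
n\ \ge\ C\max\left\{\frac{\rho\,ck\,L}{\delta_{\rm role}^2},\ \frac{k^3\sqrt{\rho\,c\,(\ell+\log c)}}{\delta}\right\}.
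$$

For fixed $c$ and $k$, this never asks for more than a constant multiple of (1). If $\delta_{\rm role}$ is also bounded below, it asks only for $n\gtrsim1/\delta$.

### 4.2 Optimality of the Rates

In the following bounds the estimator may know $P$ up to a relabeling of the nodes, and it may use unlimited time.

**Theorem 4.3.**

*(a) Let $0<\tau\le1/4$, and let $N/8$ and $\tau N/8$ be integers. For every $\rho\le1$ there is a matrix $P$ with three roles of size at least $N/4$, $\operatorname{sep}(P)\ge1/64$ and $\operatorname{gap}(P)\ge\tau/8$, such that every estimator, for some labeling, misplaces at least $N/8$ nodes with probability at least $\frac14e^{-m\tau^3}$.*

*(b) Let $c,k\ge2$ and $0<\delta\le\rho/(4k)$. There is a RIP model with this $\delta$ and with $\delta_{\rm role}\ge\rho/4$, in which every estimator, for some labeling, fails with probability at least $\frac14e^{-12n^2\delta^2/\rho}$.*

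*(c) In every RIP model with probabilities in $[\rho/4,3\rho/4]$ and $cn\ge3$, every estimator, for some labeling, succeeds with probability at most*

$$\frac{48\,n\delta_{\rm role}^2/\rho+\log2}{\log(cn)}.$$

Part (a) matches the condition $m\gamma^3\gtrsim\ell$, including its dependence on $q$ as $q\to1$. Below this scale, a constant fraction of the nodes is lost with constant probability. The example extends to every fixed $k\ge3$ (Appendix C). In part (b), $n^2\delta^2/\rho=m\gamma^2$ for $\gamma=\delta/(ck\rho)$, which matches the two square conditions.

Thus, with $q$ close to $1$ and all other parameters fixed, the optimal rates are as follows.

| Model | Smallest recoverable gap | Nodes needed for $\rho=1$ |
|---|---|---|
| RIP ($c\ge2$), or SBM with linear-size blocks | $\Theta(m^{-1/2})$ | $\Theta(\gamma^{-1})$ |
| Arbitrary $P$, $k=2$ | $\Theta(m^{-1/2})$ | $\Theta(\gamma^{-1})$ |
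| Arbitrary $P$, $k\ge3$ | $\Theta(m^{-1/3})$ | $\Theta(\gamma^{-3/2})$ |

Part (c) shows that the term $\rho\log N/\delta_{\rm role}^2$ in Corollary 4.2 is needed as well. It also shows that (1) has to be read with $c$ fixed. Condition (1) does not involve $c$, but the success probability in (c) tends to zero as $c\to\infty$.

### 4.3 Reaching the Sharp Threshold

At logarithmic degrees we can also identify the constant in the degree condition. The Chernoff-Hellinger divergence [1] is

$$D_+(\mu,\mu')=\sup_{0<t<1}\sum_l\big(t\mu_l+(1-t)\mu_l'-\mu_l^t(\mu_l')^{1-t}\big).$$

**Theorem 4.4.** *Fix $\alpha,a>0$ and $\mu_1,\dots,\mu_k\in\mathbb R^k_{\ge0}$, and let $N\to\infty$ with $\rho=a\log N/N$. Let $P$ have $k$ roles of size at least $\alpha N$, with $(PH_R)_v/\log N\to\mu_i$ for $v\in R_i$. If*

$$\min_{i\ne j}D_+(\mu_i,\mu_j)>1\qquad\text{and}\qquad m\operatorname{gap}(P)^3\to\infty,$$

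*then a polynomial-time algorithm that is given $\alpha$, $a$ and the $\mu_i$ returns $R$ with probability $1-o(1)$.*

The constant $1$ cannot be lowered. By [1, Theorem 1], exact block recovery is impossible in an SBM with i.i.d. labels and probabilities $Q_{ij}\log N/N$, $Q_{ij}>0$, if some $D_+$ is below $1$. When the limiting degrees are distinct, these blocks are the roles and the gap is bounded below.

The second condition cannot be weakened either. For large $a$ and $\tau\asymp m^{-1/3}$, the example of Theorem 4.3(a) satisfies the first condition, yet recovery fails with probability bounded away from zero.

## 5 Conclusion

Only the final role profiles need to be distinguishable at single nodes. The intermediate WL differences can be detected collectively, down to $m^{-1/2}$ in block models with large blocks and down to $m^{-1/3}$ in general. Neither rate can be improved.

**Limitations.** Our constant $C_{\alpha,\Delta}$ is exponential in a power of $1/(\alpha\Delta)$. For arbitrary $P$, the optimal trade-off when $\gamma\ll\Delta\to0$ remains open. The powers of $c$ and $k$ are not optimized. Theorem 4.4 is sharp in the worst case, but a particular SBM with several blocks per role can be easier. Finally, Algorithm 1 uses one eigendecomposition per pair of nodes and is slower than the algorithm of [14].

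# Supplementary Material

## A Proof of Theorem 4.1

Write $W=A-P$. We use two concentration bounds. The symmetric matrix $W$ has independent centered entries bounded by $1$, and the variances in each row sum to at most $d$. For such matrices, [3, Corollary 3.12 and Remark 3.13] gives

$$\Pr\big(\|W\|>C\sqrt d+t\big)\le Ne^{-t^2/C}. \tag{2}$$

Next, fix a nonempty $S\subseteq V$ and $y\in[-1,1]^N$. Then $\mathbf 1_S^\top Wy=\sum_{u\le v}c_{uv}W_{uv}$ with $|c_{uv}|\le2$ and $\sum|c_{uv}|\le N|S|$. Its variance is at most $2d|S|$, so Bernstein's inequality gives, for $0<\varepsilon\le1$,

$$\Pr\big(|\mathbf 1_S^\top Wy|>\varepsilon d|S|\big)\le2e^{-\varepsilon^2d|S|/6}. \tag{3}$$

### A.1 The Cells

**Lemma A.1.** *In cases (a) and (b) there is a deterministic partition of $V$ into* atoms *such that, with probability at least $1-(1-q)/3$, every cell is a union of atoms and lies inside one role. In case (a) there are at most $K=K(\alpha,\Delta)$ atoms. In case (b) the atoms are the blocks.*

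*Proof.* The hypotheses imply $d\ge L$. Setting two rows and columns of $P$ to zero changes it by at most $2\rho\sqrt N\le2\sqrt d$ in norm. Doing so for $W$ does not increase its norm. By (2), with probability at least $1-e^{-10L}$, all pairs therefore satisfy

$$\|A^{uv}-P\|\le\nu d,\qquad \nu=O(d^{-1/2}).$$

The degree conditions give $\nu\le\theta/2$ in both cases, and $\nu\le\kappa:=\theta\Delta/12$ in case (a).

Fix $u\neq v$ and let $r=\operatorname{rank}\Pi$. By Weyl's inequality, $P$ has at least $r$ eigenvalues of modulus above $\theta d/2$. Hence

$$r\le\min\{\operatorname{rank}P,\ 4/\theta^2\}. \tag{4}$$

Moreover, $\|(I-\Pi)P\|\le\theta d+\nu d\le2\theta d$, and so

$$\frac{\|(I-\Pi)Pz\|}{\rho\sqrt N}\le\frac{3\theta}{\sqrt\alpha}\qquad\text{whenever }\|z\|^2\le\frac2{\alpha N}. \tag{5}$$

*Noise.* Put $x=(P_u-P_v)/(\rho\sqrt N)$. Its entries are at most $N^{-1/2}$ in modulus, so $\|x\|\le1$. Since $\operatorname{tr}\Pi=r$, the matrix $T$ deletes at most $rL/\rho$ coordinates. Thus $\|(I-T)x\|^2\le rL/d$.

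Condition on $A^{uv}$ only, and take an orthonormal basis $y_1,\dots,y_r$ of the range of $\Pi$. These vectors vanish at $u$ and $v$. Hence $\langle Ty_i,W_u-W_v\rangle$ is a sum of independent centered terms. Each term is at most $\sqrt{\rho/L}$ in modulus, because $y_i(a)^2\le\Pi_{aa}$. The total variance is at most $2\rho$. By Bernstein's inequality, the sum is $O(\sqrt{\rho L})$ with probability at least $1-2e^{-10L}$.

We take a union bound over at most $N^3$ triples $(u,v,i)$. With total failure probability at most $(1-q)/3$, all pairs satisfy the bounds above and

$$\big|\sigma(u,v)-\|\Pi x\|\big|=O\big(\sqrt{rL/d}\big)<\Delta/4 .$$

The last inequality uses (4), with $r\le4/\theta^2$ in case (a) and $r\le1/\alpha$ in case (b).

It remains to show that $\|\Pi x\|\ge3\Delta/4$ for nodes of different roles, and that $\|\Pi x\|\le\Delta/4$ within an atom.

*Case (b).* Within a block, $x=0$. For different roles, let $B$ and $B'$ be the blocks of $u$ and $v$, and put $z=\mathbf 1_B/|B|-\mathbf 1_{B'}/|B'|$. Then $x=Pz/(\rho\sqrt N)$, so (5) gives $\|(I-\Pi)x\|\le\Delta/4$. As $\|x\|\ge\Delta$, the claim follows.

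*Case (a), different roles.* Let $u\in R_i$ and $v\in R_j$. Let $\Pi_R$ project onto the vectors that are constant on roles. It commutes with $P$, because $P$ is symmetric and $R$ is equitable. Therefore

$$w:=\Pi_Rx=\frac{Pz}{\rho\sqrt N},\qquad z=\frac{\mathbf 1_{R_i}}{|R_i|}-\frac{\mathbf 1_{R_j}}{|R_j|}.$$

We have $\|w\|\ge\|w\|_1/\sqrt N=\operatorname{dist}_R(u,v)\ge\Delta$. By (5),

$$\|w\|^2=\langle\Pi x,w\rangle+\langle x,(I-\Pi)w\rangle\le\|\Pi x\|\,\|w\|+\Delta^2/4 .$$

Hence $\|\Pi x\|\ge3\Delta/4$.

*Case (a), atoms.* Let $\Pi_0$ project onto the eigenvectors of $P$ with eigenvalue of modulus above $\kappa d$. Its rank is at most $\kappa^{-2}$. The points $\Pi_0P_u/(\rho\sqrt N)$ lie in the unit ball of its range. By the usual volume bound, they can be divided into at most $K=(5/\kappa)^{1/\kappa^2}$ sets of diameter at most $\kappa$. These sets define the atoms, which do not depend on $A$.

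Within an atom, $\|Px\|\le d\|\Pi_0x\|+\kappa d\le2\kappa d$. Consequently

$$\theta d\,\|\Pi x\|\le\|A^{uv}x\|\le2\kappa d+\nu d\le3\kappa d,$$

which gives $\|\Pi x\|\le\Delta/4$. ∎

### A.2 The Splitting Step

The next lemma is deterministic and holds for any nonnegative input matrix $A$. Put $\eta=\gamma/(16k^2)$.

**Lemma A.2.** *Suppose that every cell lies inside a role and that every role contains a heavy cell. Let $Z\subseteq V$, and call a cell* reliable *if it is not contained in $Z$. Suppose that all heavy cells are reliable and that each reliable cell $S$ satisfies:*

*(i) $|\mathbf 1_S^\top(A-P)\mathbf 1_Y|\le\eta d|S|$ for every union $Y$ of roles;*

*(ii) if $k\ge3$, then $\mathbf 1_S^\top A\mathbf 1_Z\le\eta d|S|$.*

*Then the output of Step 2 agrees with $R$ outside $Z$.*

*Proof.* We maintain the following invariant. There is a coarsening $F^*$ of $R$ and a bijection $X\mapsto X^*$ from $F$ to $F^*$ such that every reliable cell in $X$ lies in $X^*$. In particular, $X\triangle X^*\subseteq Z$. This holds initially.

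For a role $R_i$, let $\mu(i,Y)$ be the common value of $(P\mathbf 1_{Y^*})_v/d$ on $R_i$. By (i) and (ii), each reliable cell $S\subseteq R_i$ satisfies

$$|x(S,Y)-\mu(i,Y)|\le2\eta. \tag{6}$$

In the first round $Y=Y^*=V$, so (ii) is not needed when $k=2$.

Suppose that $F$ has fewer than $k$ classes. By the definition of the gap, there are $X,Y$ and two roles in $X^*$ whose values $\mu(\cdot,Y)$ differ by at least $\gamma/k$. The roles in $X^*$ give at most $k$ values, so two consecutive ones differ by at least $\gamma/k^2=16\eta$. By (6), the values of the heavy cells in $X$ have a jump of at least $12\eta$.

Now let $(X,Y)$ be the pair that the algorithm chooses. Its jump is at least $12\eta$, so the value of every heavy cell in $X$ is at least $6\eta$ from the cut. By (6), all reliable cells of a role have values within $4\eta$ of any heavy cell of that role. They therefore fall on the same side. Both sides contain a heavy cell, so the cut divides $X^*$ into two nonempty unions of roles. This preserves the invariant.

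After $k-1$ rounds, $F^*$ has $k$ classes and equals $R$. ∎

### A.3 Completing the Proof

In cases (a) and (b), on the event of Lemma A.1, each role has at least $\alpha N$ nodes and consists of at most $K'$ cells. It therefore contains a heavy cell.

*Case (a).* Put $\xi=\eta\Delta$ if $k\ge3$, and $\xi=\Delta/64$ if $k=2$. In both cases $\xi\le\Delta/64$. Let

$$s=\frac{\alpha\xi N}{2K^2},$$

and let $Z$ be the union of the atoms with fewer than $s$ nodes. This set is deterministic, and $|Z|\le\alpha\xi N/(2K)$. On the event of Lemma A.1, heavy cells have at least $\alpha N/K>|Z|$ nodes and are thus reliable. Every reliable cell is a union of atoms and has at least $s$ nodes.

Apply (3) with $\varepsilon=\eta/2$ to every union $S$ of atoms with $|S|\ge s$, and to every $y$ that is the indicator of $Z$ or of a union of roles. All of these are deterministic. The total failure probability is at most

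$$2^{K+k+2}\exp\Big(-\frac{\alpha\xi\eta^2m}{48K^2}\Big).$$

Since $k\le1/\alpha$, the gap condition makes this at most $(1-q)/3$. Outside this event, (i) holds. For $k\ge3$, (ii) holds as well, because $\rho|Z|\le\eta d/2$. By Lemma A.2, $F$ agrees with $R$ outside $Z$.

For Step 3, apply (3) with $\varepsilon=\Delta/32$ to all singletons $S$, and to $y=\mathbf 1_Z$ and the $2^k$ sign vectors that are constant on roles. As $d\Delta^2\ge CkL$, the failure probability is again at most $(1-q)/3$. Using $\rho|Z|\le\Delta d/128$, we obtain for every $v$

$$
\|(AH_F)_v-(PH_R)_v\|_1\le\|(WH_R)_v\|_1+2(A\mathbf 1_Z)_v\le\Big(\frac1{32}+\frac1{64}+\frac1{16}\Big)\Delta d<\frac{\Delta d}8 .
$$

Rows of $AH_F$ are therefore within $\Delta d/4$ of each other inside a role, and more than $3\Delta d/4$ apart otherwise. So Step 3 returns $R$.

*Case (b).* Take $Z=\emptyset$. By (3), condition (i) holds for all blocks except with probability $\alpha^{-1}2^{k+1}e^{-\alpha\eta^2m/6}\le(1-q)/3$. Summing over blocks gives (i) for every cell, and Lemma A.2 applies.

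*Case (c).* Take $Z=\emptyset$. By (3), condition (i) holds for all singletons except with probability $N2^{k+1}e^{-\eta^2d/6}\le1-q$. Lemma A.2 applies again. ∎

## B Proofs of Lemma 3.2 and Corollary 4.2

*Proof of Lemma 3.2.* Let $F$ be strictly coarser than $R$, and let $G$ be the last WL iterate that $F$ refines. The next iterate separates two nodes $u,v$ of one class of $F$. Their profiles with respect to $G$ thus differ, by at least $n\delta$ in Euclidean norm. Hence

$$\operatorname{dist}_F(u,v)\ge\operatorname{dist}_G(u,v)\ge\frac{n\delta}d=\frac{\delta}{ck\rho}.\qquad∎$$

*Proof of Corollary 4.2.* Let $u,v$ have roles $i\ne j$, and let $\omega_i,\omega_j$ be the corresponding rows of $\Omega_{\rm role}$. If $u$ and $v$ share a community, then $\|P_u-P_v\|^2=n\|\omega_i-\omega_j\|^2$. Otherwise,

$$\|P_u-P_v\|^2=n\|\omega_i-p\mathbf 1\|^2+n\|\omega_j-p\mathbf 1\|^2\ge\tfrac n2\|\omega_i-\omega_j\|^2 .$$

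Apply Theorem 4.1(b) with $\alpha=1/(ck)$, $\Delta^2\rho^2N=n\delta_{\rm role}^2/2$ and $\gamma=\delta/(ck\rho)$. Then $d\Delta^2=n\delta_{\rm role}^2/(2\rho)$ and $m\gamma^2=n^2\delta^2/\rho$. Both conditions follow, since $k+\ell+\log(ck)=O(k(\ell+\log c))$. ∎

## C Proof of Theorem 4.3

Let $P$ and $P'$ have entries in $[\rho/4,3\rho/4]$. On this interval $x(1-x)\ge3\rho/16$. Bounding each Bernoulli divergence by the $\chi^2$-divergence shows that the graph distributions satisfy

$$\operatorname{KL}(P,P')\le6\|P-P'\|_F^2/\rho. \tag{7}$$

We use two standard facts [15, Chapter 2].

- Every test between two distributions errs under one of them with probability at least $\frac14e^{-\operatorname{KL}}$.
- If $J$ distributions each have divergence at most $D$ from a common distribution, then the average probability of identifying the true one is at most $(D+\log2)/\log J$ (Fano's inequality).

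**Part (a).** *Construction.* Give each node two labels $g,g'\in\{0,1,-1\}$. The number of nodes with each pair of labels is $N/8$ times the following entry.

| | $g'=0$ | $g'=1$ | $g'=-1$ |
|---|---|---|---|
| $g=0$ | $4-4\tau$ | $4\tau$ | $0$ |
| $g=1$ | $4\tau$ | $1-3\tau$ | $1-\tau$ |
| $g=-1$ | $0$ | $1-\tau$ | $1+\tau$ |

Define entrywise $f=2g^2-1$, $f'=2g'^2-1$ and $h=1+g+g'$. Put

$$P=\frac\rho2\mathbf 1\mathbf 1^\top+\frac\rho{16}\Big(gg^\top+g'g'^\top+\tau\big(fh^\top+hf^\top\big)\Big),$$

and define $P'$ in the same way with $f'$ in place of $f$. The entries of the bracket are at most $2+6\tau\le4$ in modulus, so all probabilities lie in $[\rho/4,3\rho/4]$. The table is symmetric, so $P'$ is a relabeling of $P$.

*Roles.* Use the inner product $\langle x,y\rangle=x^\top y/N$. The table shows that $f,g,g'$ have mean zero and that

$$\langle f,f\rangle=1,\qquad\langle g,g\rangle=\tfrac12,\qquad\langle f,g\rangle=\langle g,g'\rangle=0,\qquad\langle f,g'\rangle=-\tau .$$

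It follows that

$$P\mathbf 1=d\Big(\frac12\mathbf 1+\frac\tau{16}f\Big),\qquad Pf=\frac{d\tau}{16}(\mathbf 1+g-\tau f),\qquad Pg=\frac d{32}(g+\tau f). \tag{8}$$

The vectors $\mathbf 1,f,g$ span all functions of $g$. Hence the level sets of $g$ form an EP $R$, with class sizes $N/2,N/4,N/4$.

If $y\in[-1,1]^N$ is constant on the classes of $F$, then $\operatorname{dist}_F(u,v)\ge|(Py)_u-(Py)_v|/d$. Let $F$ be strictly coarser than $R$.

- If $F$ merges nodes with different values of $f$, then $y=\mathbf 1$ gives distance at least $\tau/8$ between them.
- Otherwise, $F$ consists of the level sets of $f$. Then $y=f$ gives distance at least $\tau/8$ between nodes with $g=1$ and $g=-1$.

So $R$ is the coarsest EP and $\operatorname{gap}(P)\ge\tau/8$. Taking $y=g$ gives $\operatorname{sep}(P)\ge(1-2\tau)/32\ge1/64$. By symmetry, the roles $R'$ of $P'$ are the level sets of $g'$.

*Indistinguishability.* The vectors $f$ and $f'$ differ on $\tau N$ nodes, so $\|f-f'\|^2=4\tau N$. Also $\|h\|^2=2N$. Therefore

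$$\|P-P'\|_F^2\le\Big(\frac{\rho\tau}8\Big)^2\|f-f'\|^2\|h\|^2=\frac{\rho^2\tau^3N^2}8,$$

and (7) gives $\operatorname{KL}(P,P')\le m\tau^3$.

Any three entries of the table in distinct rows and columns sum to at most $6$. Hence $R$ and $R'$ are at distance at least $N/4$. An estimate with fewer than $N/8$ errors thus decides between $P$ and $P'$, and the testing bound proves (a).

*More roles.* For $k>3$, add $k-3$ groups of $N$ nodes to both models. Group $j$ has internal edge probability $j\rho/(8k)$ and no other edges. Its expected degree differs from that of every other role by at least $N\rho/(8k)$. Each group is therefore one further role, and the divergence is unchanged. After renormalizing, the gap is at least $\min\{\tau,1/k\}/(8k)$ and the separation is at least $1/(64k^2)$.

**Part (b).** Take $p=\rho/4$ and

$$\Omega_{\rm role}=p\,\mathbf 1\mathbf 1^\top+\operatorname{diag}(\rho/4+i\delta)_{i=1}^k .$$

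The expected degrees of consecutive roles differ by $n\delta$, so WL finds the planted roles in one round. The rows of $\Omega_{\rm role}$ are at least $\rho/4$ apart. The model thus has the stated parameters.

Exchange the blocks of roles $1$ and $2$ in the first community. Since $c\ge2$, this changes the role partition. The new matrix $P'$ satisfies $\|P-P'\|_F^2=2n^2\delta^2$. Now apply (7) and the testing bound.

**Part (c).** Take two roles that attain $\delta_{\rm role}$, and match their nodes within communities into $cn$ pairs. Exchanging the nodes of one pair $(u,v)$ gives a matrix $P'$ with

$$\|P'-P\|_F^2\le8\|P_u-P_v\|^2=8n\delta_{\rm role}^2 .$$

For $cn\ge3$, the $cn$ resulting role partitions are distinct. Now apply (7) and Fano's inequality. ∎

## D Proof of Theorem 4.4

We build a bounded list of candidates that contains $R$, and use Step 2 of Algorithm 1 to select from it. Choose $\gamma\le\operatorname{gap}(P)$ with $\gamma\to0$ and $m\gamma^3\to\infty$, and put $\eta=\gamma/(16k^2)$. With high probability, all degrees are $O(\log N)$.

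*Decision regions.* For $x,\mu\in\mathbb R^k_{\ge0}$, let

$$I(x,\mu)=\sum_l\big(x_l\log(x_l/\mu_l)-x_l+\mu_l\big)\in[0,\infty].$$

For $0<t<1$, with entrywise powers,

$$tI(x,\mu)+(1-t)I(x,\mu')=I\big(x,\mu^t\mu'^{1-t}\big)+\sum_l\big(t\mu_l+(1-t)\mu'_l-\mu_l^t\mu_l'^{1-t}\big).$$

Hence $\max\{I(x,\mu),I(x,\mu')\}\ge D_+(\mu,\mu')$.

Fix $\varepsilon>0$ with $D_+(\mu_i,\mu_j)>1+\varepsilon$ for all $i\ne j$. Let $B_\omega(\mu)$ be the set of $x$ such that $I(x,\mu')\le1+\varepsilon$ for some $\mu'\ge0$ with $\|\mu'-\mu\|_\infty\le\omega$. For small $\omega>0$, the sets $B_{3\omega}(\mu_i)$ are pairwise disjoint. Otherwise, boundedness and the lower semicontinuity of $I$ would give, as $\omega\to0$, a point $x$ with $I(x,\mu_i),I(x,\mu_j)\le1+\varepsilon$. Fix such an $\omega$, and then a constant $\xi>0$ that is small in terms of $a$, $\alpha$ and $\omega$.

*Edge splitting.* Assign each edge independently to $A^{(1)}$, $A^{(2)}$ or $A^{(3)}$, with probabilities $\xi$, $1-2\xi$ and $\xi$. Given the earlier graphs, $A^{(2)}$ and $A^{(3)}$ each have independent entries. Their means are zero on pairs already used, and otherwise equal

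$$\frac{(1-2\xi)P_{uv}}{1-\xi P_{uv}}\qquad\text{and}\qquad\frac{\xi P_{uv}}{1-(1-\xi)P_{uv}},$$

respectively. These means are at most $\rho$. In the $\ell_1$ norm of each row, they differ from $(1-2\xi)P$ and $\xi P$ by $O(\log^2N/N)=o(\eta d)$.

*A bounded list.* Let $\theta>0$ be a small constant. Let $\Pi$ project onto the eigenvectors of $A^{(1)}/\xi$ with eigenvalue of modulus above $\theta d$. By (2), $\|A^{(1)}/\xi-P\|=o(d)$ with high probability. As in Lemma A.1, $\operatorname{rank}\Pi\le4/\theta^2$ and $\|(I-\Pi)P\|\le2\theta d$. The algorithm stops if the rank bound fails.

The matrix $X=PH_R/\log N$ satisfies $\|X\|_F\le a\sqrt N$ and $\|X-\Pi X\|_F\le2\theta a\sqrt N$. Consider the $N\times k$ matrices with columns in the range of $\Pi$ and Frobenius norm at most $a\sqrt N$. They have a $\theta a\sqrt N$-net of bounded size. Each net point $\hat X$ defines a partition, by assigning $v$ to the $\mu_i$ nearest to $\hat X_v$. Our list consists of those partitions that have no empty class.

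Some net point has $\|\hat X-X\|_F^2\le9\theta^2a^2N$. The $\mu_i$ are distinct, so each misplaced node contributes at least a fixed constant to this sum. For small $\theta$, the list therefore contains a partition within distance $\xi N/2$ of $R$.

*Correcting the candidates.* For each $F$ in the list, put $x_v=(A^{(2)}H_F)_v/\log N$, and let $\hat\mu_i$ be the mean of $x_v$ over $F_i$. Define $F^+$ by assigning $v$ to the first $i$ with $x_v\in B_{2\omega}(\hat\mu_i)$, or to class $1$ if there is none. We claim that, with high probability, $F^+=R$ for every listed $F$ within distance $\xi N$ of $R$.

Condition on $A^{(1)}$, and order the classes of such an $F$ to match $R$. For $v\in R_i$, the conditional mean $\bar x_v$ of $x_v$ satisfies

$$\|\bar x_v-\mu_i\|_\infty\le3a\xi+o(1)\le\omega .$$

At most a fraction $\xi/(\alpha-\xi)$ of $F_i$ lies outside $R_i$. By (3), with high probability,

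$$\|\hat\mu_i-\mu_i\|_\infty\le3a\xi+\frac{a\xi}{\alpha-\xi}+o(1)\le\omega .$$

The coordinates of $x_v\log N$ are independent sums of independent Bernoulli variables. Chernoff's bound in each coordinate gives $\Pr(x_v=x)\le N^{-I(x,\bar x_v)}$. Only $O(\log^kN)$ values $x$ are compatible with the degree bound. A union bound over these values and over all nodes shows that, with high probability, $I(x_v,\bar x_v)\le1+\varepsilon$ for all $v$.

Thus $x_v\in B_{2\omega}(\hat\mu_i)$ for all $v\in R_i$. The sets $B_{2\omega}(\hat\mu_j)\subseteq B_{3\omega}(\mu_j)$ are disjoint, which proves the claim.

*Selecting a candidate.* Take as cells the classes of the common refinement of all $F^+$. Their number $K$ is bounded. They refine $R$, since $R$ is one of the $F^+$. Call a cell heavy if it has at least $\alpha N/K$ nodes, and run Step 2 on $A^{(3)}/\xi$.

Condition on $A^{(1)}$ and $A^{(2)}$, which fixes the cells. Let $Z$ be the union of the cells with fewer than $\alpha\eta N/(2K^2)$ nodes, so that $|Z|\le\eta N/2$. Apply (3) to $A^{(3)}$ with tolerance $\xi\eta/4$, for the remaining cells and for the indicators of $Z$ and of all unions of roles. The total failure probability is $O(e^{-\Omega(m\gamma^3)})=o(1)$. The bias from edge splitting is $o(\eta d)$ per row, so conditions (i) and (ii) of Lemma A.2 hold for $A^{(3)}/\xi$. The output $\hat F$ is therefore within distance $|Z|=o(N)$ of $R$.

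Finally, choose the listed $F$ closest to $\hat F$ and return $F^+$. This $F$ is within distance $\xi N/2+o(N)\le\xi N$ of $R$, so $F^+=R$. ∎
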